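\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}(\R^K)}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\eps}{\epsilon}
\newcommand{\teps}{\tilde\epsilon}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Sharpest Local Minimum in $\ell_1$-minimization Complete Dictionary Learning: the Optimal Gap without a Density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Wu and Yu proved that the reference dictionary is the only possible sharp local minimum of the expected $\ell_1$ objective when the nonzero coefficients have a density. We determine how much of this theorem survives without a density. First, uniqueness fails. For i.i.d.\ symmetric coefficients and an incoherent reference dictionary, any point mass away from zero creates superexponentially many sharp local minima. Secondly, sparsity does not make these minima negligible. In the Bernoulli Rademacher model with an orthogonal reference dictionary and activation probability $p\to0$, the largest spurious sharpness, divided by the sharpness of the reference dictionary, equals
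\[
\max_{\lambda>0}e^{-\lambda}I_1(\lambda)+O(\sqrt p)=0.2190\ldots+O(\sqrt p)
\]
in every dimension $K\ge 2/p$, where $I_1$ is the modified Bessel function. Thirdly, this model is the worst case. When perturbations are measured on the inverse dictionary, the same constant bounds the ratio for every joint law of the coefficient values with equal first absolute moments, including dependent, discrete and non-negative ones. The reference dictionary is therefore identifiable as the \emph{sharpest} local minimum, and the optimal gap is a factor of about $4.56$. The upper bound rests on an optimal Littlewood--Offord inequality for the mass that cancels exactly in a Bernoulli sum. We also give a finite sample version.
\end{abstract}

\noindent\textbf{Keywords:} dictionary learning, $\ell_1$-minimization, global identifiability, sharp local minimum, anti-concentration

\section{Introduction}

In complete dictionary learning one observes signals $x=D^*\alpha\in\R^K$. The reference dictionary $D^*$ is an unknown invertible matrix with unit columns, and $\alpha$ is a sparse random vector. A standard way to estimate $D^*$ is to minimize
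\begin{equation}\label{eq:L}
L(D)=\E\|D^{-1}x\|_1,
\end{equation}
or its empirical version, over invertible matrices with unit columns. The problem is not convex, so one needs a way to recognize $D^*$ among the local minima.

The local theory is well developed. \citet{GS} gave first order conditions for $D^*$ to be a local minimum. \citet{WY} located the phase boundary for sparse and Bernoulli Gaussian coefficients. Global guarantees have mostly been obtained for other formulations, such as the linear programs of \citet{SWW}, the optimization over the sphere of \citet{SQW} and the volume minimization of \citet{HH}.

For \eqref{eq:L} itself, \citet{WWY} showed that $D^*$ need not be a global minimum, and found another global property. No dictionary other than $D^*$ can be a \emph{sharp} local minimum, that is, one around which $L$ grows linearly. They proposed to use sharpness as a stopping criterion. The theorem depends on their Assumption II, which forbids exact cancellation between nonzero coefficients and holds when the coefficient values have a joint density. They note that the Bernoulli Rademacher model of \citet{SWW} violates the assumption, but they do not decide whether the conclusion fails. The same question arises for binary, integer-valued and quantized coefficients.

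A cancellation needs two active coefficients. If each is active with probability $p$, one might therefore expect spurious sharpness of order $p^2$, against order $p$ at $D^*$. We show that this expectation is wrong, and we find the correct answer.
\begin{itemize}
\item For i.i.d.\ symmetric coefficients and incoherent $D^*$, uniqueness holds if and only if there is no point mass away from zero (Theorem~\ref{thm:iff}).
\item Mixing about $1.545/p$ atoms by a Hadamard matrix produces local minima whose sharpness is a fraction $\theta=0.2190\ldots$ of that of $D^*$ in the limit $p\to0$ (Theorem~\ref{thm:had}).
\item No dictionary does asymptotically better (Theorems~\ref{thm:any} and~\ref{thm:sym}). The main upper bound assumes only that the coefficient values are integrable and independent of the support.
\end{itemize}

Sums and differences of multimodal sources are known to create spurious minima of entropy contrasts in source separation \citep{PV}, and our first example is of this kind. \citet{WDJ} recently found spurious sharp minima in robust phase retrieval. Theirs are produced by sampling, whereas ours belong to the population objective. On the probabilistic side, the closest work is that of \citet{FKS}, who proved that a weighted sum of Bernoulli($p$) variables takes a given nonzero value with probability at most $1/e+o(1)$ as $p\to0$. We adapt their induction. Their constant is not the optimal one here, because a sharp minimum needs all the coordinates that it mixes to take part in cancellations. We also use a reduction to differences of independent copies, a device familiar in Littlewood--Offord theory \citep[see][]{JK}.

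Section~\ref{sec:pre} describes the model and states two probabilistic inequalities. Section~\ref{sec:main} contains the main results and Section~\ref{sec:con} concludes. All proofs are in the Appendix.

\section{Preliminaries}\label{sec:pre}

Let $K\ge2$ and let $\B$ be the set of invertible $K\times K$ matrices with unit columns. We write $D_j$ for the $j$-th column (atom) of $D$, $A[k,]$ for the $k$-th row of $A$, and $e_j$ for the standard basis vectors. The vector $v_J$ is $v$ with the entries outside $J$ set to zero. For matrices, $\|\cdot\|_F$ and $\|\cdot\|_2$ are the Frobenius and spectral norms. All constants in $O(\cdot)$ are absolute. Put $M^*=D^{*T}D^*$ and
\[
\mu=\max_{j\ne k}|M^*_{jk}|,\qquad \nu=\max_k\Big(\sum_{j\ne k}(M^*_{jk})^2\Big)^{1/2}.
\]
We call $D\in\B$ \emph{spurious} if it cannot be obtained from $D^*$ by permuting columns and changing their signs.

\begin{definition}[Sharpness]
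The sharpness and the inverse sharpness of $D\in\B$ are
\[
\eps(D)=\liminf_{D'\to D}\frac{L(D')-L(D)}{\|D'-D\|_F},\qquad
\teps(D)=\liminf_{D'\to D}\frac{L(D')-L(D)}{\|(D')^{-1}-D^{-1}\|_F},
\]
where $D'$ ranges over $\B\setminus\{D\}$. The dictionary $D$ is a sharp local minimum if $\eps(D)>0$.
\end{definition}

\noindent\textbf{Remarks:} When positive, $\eps(D)$ is the largest sharpness in the sense of \citet{WWY}. The quantity $\teps(D)$ is the same notion in the variable $D^{-1}$, which is the variable their algorithm updates. Since $(D')^{-1}-D^{-1}=-(D')^{-1}(D'-D)D^{-1}$, the two are positive for the same dictionaries, and then
\begin{equation}\label{eq:compare}
\teps(D)/\|D\|_2^{2}\le\eps(D)\le\|D^{-1}\|_2^2\,\teps(D).
\end{equation}
They are equal when $D$ is orthogonal.

\subsection{Assumptions and models}

\paragraph{Bernoulli type model without a density.} Throughout, $\alpha_j=\xi_jz_j$. The $\xi_j$ are i.i.d.\ Bernoulli($p$) with $0<p<1$. The vector $z\in\R^K$ is independent of $\xi$ and has an \emph{arbitrary} law with $0<\E|z_j|<\infty$. We write $b_j=\E|\alpha_j|$, and $b_{\min}$, $b_{\max}$ for the extreme values. If all $b_j$ are equal we call the model \emph{balanced} and write $b$ for their common value. Unequal activation probabilities $p_j\le p$ are covered by absorbing an independent Bernoulli($p_j/p$) factor into $z_j$.

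\paragraph{Bernoulli Rademacher model $BR(p)$.} Here the $z_j$ are independent uniform signs, so $b=p$.

\medskip
\citet{WWY} make two assumptions. Assumption I asks that, for some $c>0$,
\[
\sum_k\E|A[k,]\alpha|\one(\alpha_k=0)\ge c\|A\|_F\quad\text{for all $A$ with zero diagonal.}
\]
Assumption II asks that for each fixed $a\in\R^K$, almost surely, $\ip{a,\alpha}=0$ only if every $a_j\alpha_j$ vanishes. The next proposition shows that the first needs no density: it holds with $c=(1-p)b_{\min}$.

\begin{proposition}\label{prop:kh}
If $p\le1/7$, then $\E|\ip{w,\alpha}|\ge(\sum_jw_j^2b_j^2)^{1/2}$ for all $w\in\R^K$.
\end{proposition}

For i.i.d.\ symmetric coefficients this inequality is known, even up to $p=1/2$ \citep[Theorem 4]{HT}. Assumption II, in contrast, can fail. To measure by how much, define
\[
\varphi(\lambda)=e^{-\lambda}I_1(\lambda)=e^{-\lambda}\sum_{j\ge0}\frac{(\lambda/2)^{2j+1}}{j!\,(j+1)!},\qquad
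\theta=\max_{\lambda>0}\varphi(\lambda)=0.2190\ldots
\]
The maximum is attained at $\lambda_*\approx1.545$. The number $\varphi(\lambda)$ is the probability that a simple random walk is at $1$ after a Poisson($\lambda$) number of steps.

\begin{proposition}[Cancellation inequality]\label{prop:cancel}
Let $S_n$ be the difference of two independent Binomial$(n,p)$ variables, and let $\Theta(p)=\sup_{n\ge0}\{pP(S_n=0)+(1-p)P(S_n=1)\}$. For every real vector $c$, of any length,
\begin{equation}\label{eq:cancel}
\E\Big[\sum_j|c_j|\xi_j\;\one\Big(\sum_jc_j\xi_j=0\Big)\Big]\le\Theta(p)\;\E\sum_j|c_j|\xi_j .
\end{equation}
The constant $\Theta(p)$ is the best possible for each $p$, and $\Theta(p)\le\theta+2p$.
\end{proposition}

\section{Main Theoretical Results}\label{sec:main}

\subsection{Local identifiability}

We first record an explicit form of local identifiability. It is the benchmark against which spurious minima will be compared.

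\begin{theorem}\label{thm:ref}
If $p\le1/7$ and $\nu<1-2p$, then $\eps(D^*)\ge(1-2p-\nu)\,b_{\min}$. If $D^*$ is orthogonal, then also $\eps(D^*)\le(1-p)\,b_{\min}$.
\end{theorem}

\subsection{Counter-examples on uniqueness}

\begin{theorem}[When the sharp local minimum is unique]\label{thm:iff}
Let the $z_j$ be i.i.d.\ and symmetric, $p\le1/7$ and $\nu\le1/4$.
\begin{enumerate}
\item[(i)] If $P(z_1=t)=0$ for all $t\ne0$, then no spurious dictionary is a sharp local minimum.
\item[(ii)] Otherwise, take any family of disjoint pairs $\{i,l\}$, and for each pair replace $D^*_i,D^*_l$ by the two vectors $(D^*_i\pm D^*_l)/\|D^*_i\pm D^*_l\|_2$. The result is a sharp local minimum. In particular, there are at least $\lfloor K/2\rfloor!$ spurious sharp local minima that are distinct up to sign-permutation.
\end{enumerate}
\end{theorem}

\noindent\textbf{Remarks:} Part (i) is a case of the theorem of \citet{WWY}. Part (ii) shows that, within this class of models, their Assumption II cannot be weakened at all.

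These minima are shallow when $p$ is small. Under $BR(p)$ with $K=2$ and $D^*=I$, Lemma~\ref{lem:first} in the Appendix gives sharpness $p^2/\sqrt2$ for the spurious minimum and $p(1-p)$ for $D^*$. Larger blocks behave differently. Recall that a Hadamard matrix of order $m$ has entries $\pm1$ and orthogonal rows.

\begin{theorem}[Spurious minima of comparable sharpness]\label{thm:had}
There are absolute constants $p_0,C>0$ such that the following holds for $p\le p_0$. Let $\alpha\sim BR(p)$, let $D^*$ be orthogonal, and let $H$ be a Hadamard matrix of order $m\le K$ with $1\le mp\le2$. Choose one or more disjoint sets of $m$ coordinates. Let $A$ be the block diagonal matrix that equals $H/\sqrt m$ on each chosen set and the identity elsewhere. Then $D=D^*A^T$ is spurious and
\[
\eps(D)=\teps(D)\ge p\,\big(\varphi(mp)-C\sqrt p\big).
\]
For every $K\ge2/p$, one can choose $H$ so that $\eps(D)\ge p\,(\theta-C\sqrt p)$.
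\end{theorem}

\noindent\textbf{Remarks:} If $m$ divides $K$, each partition into blocks of size $m$ gives a different minimum. For fixed $p$ this yields $\exp\{(1-1/m-o(1))K\ln K\}$ minima as $K\to\infty$. In each of them, every atom has inner product at most $\sqrt p$ in absolute value with every reference atom.

\subsection{Global identifiability}

The next theorem shows that the example above is asymptotically extremal. It places no condition on the reference dictionary, on the competing dictionary or on the dimension.

\begin{theorem}[Arbitrary coefficient values]\label{thm:any}
Let
\[
\theta_p=\min_{r=1,2,\ldots}\sqrt{1+1/r}\,\big(\theta+(r+2)p\big).
\]
Then $\theta_p\le\theta+\sqrt p+5p$, and every spurious $D\in\B$ satisfies
\[
\teps(D)\le\sqrt{1+3\mu}\;\theta_p\,b_{\max}.
\]
\end{theorem}

By \eqref{eq:compare}, the same bound holds for $\eps(D)$ with an extra factor $\|D^{-1}\|_2^2$. This leaves open whether a badly conditioned dictionary could have large $\eps(D)$. For sign-symmetric coefficients we rule this out by using the optimality conditions at $D$.

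\begin{theorem}[Sign-symmetric coefficient values]\label{thm:sym}
Let $D^*$ be orthogonal and the model balanced. Suppose that the law of $z$ is invariant under changing the sign of any one coordinate, and that $(\E z_j^2)^{1/2}\le\kappa\,\E|z_j|$ for all $j$. If $30\kappa\sqrt p<1$, then every spurious $D\in\B$ satisfies
\[
\eps(D)\le\frac{\theta+p/2}{\sqrt{1-30\kappa\sqrt p}}\;b .
\]
\end{theorem}

\begin{corollary}[Optimal gap]\label{cor:gap}
Let $D^*$ be orthogonal.
\begin{enumerate}
\item[(i)] In every balanced model with $p\le1/10$, the reference dictionary is the unique maximizer of $\teps$ over $\B$, up to sign-permutation. Every spurious $D$ has
\[
\teps(D)/\teps(D^*)\le\theta_p/(1-2p)=\theta+O(\sqrt p).
\]
\item[(ii)] Under $BR(p)$, as $p\to0$ and uniformly in $K\ge2/p$,
\[
\sup_{D\text{ spurious}}\frac{\eps(D)}{\eps(D^*)}=\theta+O(\sqrt p),
\]
and the same holds for $\teps$.
\end{enumerate}
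\end{corollary}

\noindent\textbf{Remarks:} Without a density, stopping at any sharp local minimum is not a valid rule. A valid replacement is to stop when $\teps(D)$ exceeds the bound in Theorem~\ref{thm:any}, and the constant $\theta$ in this rule cannot be lowered. Some restriction on $p$ is needed in part (i). In the two-dimensional example above, the spurious minimum is the sharper one once $p>2-\sqrt2$.

\medskip
Finally, let $\eps_n$ and $\teps_n$ be defined from the empirical objective $\frac1n\sum_{l=1}^n\|D^{-1}x^{(l)}\|_1$ of $n$ i.i.d.\ signals.

\begin{theorem}[Finite sample case]\label{thm:finite}
Let $D^*$ be orthogonal, $\|\alpha\|_\infty\le B$ and $0<\gamma\le1/2$. Put $\delta_n=CB\sqrt{K\ln(K/\gamma)/n}$, where $C$ is a sufficiently large absolute constant.
\begin{enumerate}
\item[(i)] With probability at least $1-\gamma$, all spurious $D\in\B$ satisfy $\teps_n(D)\le\theta_pb_{\max}+\delta_n$.
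\item[(ii)] For each fixed orthogonal $D$ with $\eps(D)>\delta_n$, with probability at least $1-\gamma$ we have $\eps_n(D)=\teps_n(D)\ge\eps(D)-\delta_n$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Remarks:} For bounded coefficients and $K\ln K/n\to0$, the asymptotic theorem of \citet{WWY} excludes spurious minima of any fixed sharpness with $\|D^{-1}\|_2\le\rho$. For small fixed $p$, the model $BR(p)$ meets all its hypotheses except Assumption II. Theorem~\ref{thm:had} and part (ii) show that its conclusion fails there, already for $\rho=1$ and sharpness $p/5$. In the same regime, with $p$, $b$ and $B$ fixed and under the hypotheses of Corollary~\ref{cor:gap}(i), maximizing $\teps_n$ recovers $D^*$ exactly with probability tending to one.

\section{Conclusions and future work}\label{sec:con}

Uniqueness of the sharp local minimum depends on the absence of point masses. Without that assumption the reference dictionary remains the sharpest local minimum, and in the sparse limit its optimal advantage is $1/\theta\approx4.56$. The limit is attained by Rademacher coefficients and Hadamard blocks.

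Three questions remain. We do not know whether the bound for $\eps$, as opposed to $\teps$, holds without a conditioning factor beyond the setting of Theorem~\ref{thm:sym}. Our proofs use the independence of the $\xi_j$, so they do not cover models with exactly $s$ nonzero coefficients. Finally, our results concern identifiability and do not provide an algorithm that finds the sharpest minimum.

\begin{thebibliography}{99}
\bibitem[Baker et~al.(2001)]{BHP} R.~C. Baker, G.~Harman and J.~Pintz. The difference between consecutive primes, II. \emph{Proc. London Math. Soc.}, 83:532--562, 2001.
\bibitem[Barbour and Hall(1984)]{BH} A.~D. Barbour and P.~Hall. On the rate of Poisson convergence. \emph{Math. Proc. Cambridge Philos. Soc.}, 95:473--480, 1984.
\bibitem[Fox et~al.(2019)]{FKS} J.~Fox, M.~Kwan and L.~Sauermann. Combinatorial anti-concentration inequalities, with applications. arXiv:1905.12142, 2019.
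\bibitem[Gribonval and Schnass(2010)]{GS} R.~Gribonval and K.~Schnass. Dictionary identification: sparse matrix-factorisation via $\ell_1$-minimisation. \emph{IEEE Trans. Inform. Theory}, 56:3523--3539, 2010.
\bibitem[Havrilla and Tkocz(2019)]{HT} A.~Havrilla and T.~Tkocz. Sharp Khinchin-type inequalities for symmetric discrete uniform random variables. arXiv:1912.13345, 2019.
\bibitem[Hu and Huang(2023)]{HH} J.~Hu and K.~Huang. Global identifiability of $\ell_1$-based dictionary learning via matrix volume optimization. In \emph{NeurIPS}, 2023.
\bibitem[Ju\v{s}kevi\v{c}ius and Kurauskas(2019)]{JK} T.~Ju\v{s}kevi\v{c}ius and V.~Kurauskas. On Littlewood--Offord theory for arbitrary distributions. arXiv:1912.08770, 2019.
\bibitem[Paley(1933)]{Paley} R.~E.~A.~C. Paley. On orthogonal matrices. \emph{J. Math. and Phys.}, 12:311--320, 1933.
\bibitem[Pham and Vrins(2005)]{PV} D.-T. Pham and F.~Vrins. Local minima of information-theoretic criteria in blind source separation. \emph{IEEE Signal Process. Lett.}, 12:788--791, 2005.
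\bibitem[Spielman et~al.(2012)]{SWW} D.~A. Spielman, H.~Wang and J.~Wright. Exact recovery of sparsely-used dictionaries. arXiv:1206.5882, 2012.
\bibitem[Sun et~al.(2017)]{SQW} J.~Sun, Q.~Qu and J.~Wright. Complete dictionary recovery over the sphere I. \emph{IEEE Trans. Inform. Theory}, 63:853--884, 2017.
\bibitem[Wainwright(2019)]{W} M.~J. Wainwright. \emph{High-Dimensional Statistics: A Non-Asymptotic Viewpoint}. Cambridge University Press, 2019.
\bibitem[Wang, D\'iaz and Jiang(2026)]{WDJ} P.~Wang, M.~D\'iaz and L.~Jiang. Benign population landscapes do not transfer to empirical risk minimization in nonsmooth optimization. arXiv:2611.01384, 2026.
\bibitem[Wang, Wu and Yu(2020)]{WWY} Y.~Wang, S.~Wu and B.~Yu. Unique sharp local minimum in $\ell_1$-minimization complete dictionary learning. \emph{J. Mach. Learn. Res.}, 21:1--52, 2020. We refer to the version arXiv:1902.08380.
\bibitem[Wu and Yu(2018)]{WY} S.~Wu and B.~Yu. Local identifiability of $\ell_1$-minimization dictionary learning: a sufficient and almost necessary condition. \emph{J. Mach. Learn. Res.}, 18(168):1--56, 2018.
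\end{thebibliography}

\section*{Appendix: Proofs}

\subsection*{Proofs of Propositions}

We use twice the following consequence of H\"older's inequality:
\begin{equation}\label{eq:holder}
\E|X|\ge(\E X^2)^{3/2}(\E X^4)^{-1/2}.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:kh}]
We show by induction on the number of terms that $X=\sum_jc_j\xi_j$ satisfies $\E|X|\ge p\|c\|_2$. The empty sum is trivial. Assume $\|c\|_2=1$ and put $s=\sqrt{p(1-p)}$. Since $s^2\le6/49<1/8$, we have $1-2p=\sqrt{1-4s^2}\ge2s$.

Suppose that some $|c_j|\ge s$, say $j=1$. Let $X'=X-c_1\xi_1$ and $u=\sqrt{1-c_1^2}$. By the triangle inequality and the induction hypothesis,
\[
\E|X|=p\,\E|c_1+X'|+(1-p)\E|X'|\ge p|c_1|+(1-2p)\E|X'|\ge p\big(|c_1|+(1-2p)u\big).
\]
The square of the last bracket is $1+2|c_1|(1-2p)u-4s^2u^2\ge1+4s^2u(1-u)\ge1$.

Suppose instead that all $|c_j|<s$. Write $X=a+Y$ with $a=\E X$. Then $\E Y^2=s^2$, $|\E Y^3|\le s^2\sum|c_j|^3\le s^3$ and $\E Y^4\le3s^4+s^2\sum c_j^4\le4s^4$. Hence
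\[
\E X^4\le a^4+6a^2s^2+4|a|s^3+4s^4\le6(a^2+s^2)^2=6(\E X^2)^2 .
\]
By \eqref{eq:holder}, $\E|X|\ge s/\sqrt6\ge p$. This completes the induction.

Now condition on $z$ and take $c_j=w_jz_j$. By Jensen's inequality,
$\E|\ip{w,\alpha}|\ge p\,\E(\sum_jw_j^2z_j^2)^{1/2}\ge(\sum_jw_j^2b_j^2)^{1/2}$.
\end{proof}

Part (b) of the next lemma adapts the induction in Lemma 3.4 of \citet{FKS}.

\begin{lemma}\label{lem:lazy}
Let $0<q\le1/2$. Let $\zeta_1,\zeta_2,\ldots$ be i.i.d., equal to $1$ and to $-1$ with probability $q/2$ each and to $0$ otherwise. Put $S_{n,q}=\zeta_1+\dots+\zeta_n$, and let $T=\sum_lc_l\zeta_l$ be a finite sum with real coefficients.
\begin{enumerate}
\item[(a)] $P(T=y)\le P(T=0)$ for all $y$.
\item[(b)] For each $y\ne0$ there is an $n\ge0$ such that both $P(T=y)\le P(S_{n,q}=1)$ and $P(T=0)\le P(S_{n,q}=0)$.
\item[(c)] $|P(S_{n,q}=1)-\varphi(nq)|\le q/2$ for all $n$.
\end{enumerate}
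\end{lemma}

\begin{proof}
(a) As $q\le1/2$, each $\zeta_l$ is distributed as a difference of two i.i.d.\ Bernoulli variables. So $T$ is distributed as $U-U'$ with $U,U'$ i.i.d. By Cauchy--Schwarz, $\sum_uP(U=u+y)P(U=u)\le\sum_uP(U=u)^2$.

(b) Use induction on the number of terms. If every $|c_l|$ equals $|y|$, which includes the empty sum, take $n$ to be the number of terms. Otherwise write $T=T'+c_l\zeta_l$ with $|c_l|\ne|y|$. Then $P(T=y)$ is a weighted average of $P(T'=y')$ over $y'\in\{y,y-c_l,y+c_l\}$. These points are all nonzero, so $P(T=y)\le P(T'=y')$ for some $y'\ne0$. In the same way, (a) gives $P(T=0)\le P(T'=0)$. Apply the induction hypothesis to $T'$ and $y'$.

(c) Let $f(j)\in[0,1/2]$ be the probability that a simple random walk is at $1$ after $j$ steps. The two quantities are the means of $f$ under Binomial$(n,q)$ and Poisson$(nq)$. These laws are within total variation distance $q$ \citep{BH}.
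\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cancel}]
Let $U=\sum_{c_j>0}c_j\xi_j$ and $V=\sum_{c_j<0}|c_j|\xi_j$, which are independent. Let $U',V'$ be the same sums for an independent copy $\xi'$ of $\xi$. The left side of \eqref{eq:cancel} is
\[
\sum_{y>0}2yP(U=y)P(V=y)\le\sum_{y>0}y\big(P(U=y)^2+P(V=y)^2\big)=\E U\one(U=U')+\E V\one(V=V').
\]
For $c_j>0$ let $T_j=\sum_{l\ne j,\,c_l>0}c_l(\xi_l-\xi'_l)$. Conditioning on $\xi_j=1$ and on $\xi'_j$ gives
\[
\E U\one(U=U')=\sum_{c_j>0}p\,c_j\big[pP(T_j=0)+(1-p)P(T_j=-c_j)\big].
\]
Lemma~\ref{lem:lazy}(b) with $q=2p(1-p)$ bounds each bracket by $\Theta(p)$. Thus $\E U\one(U=U')\le\Theta(p)\E U$. The same holds for $V$, which proves \eqref{eq:cancel}.

If $c$ has $n+1$ entries $1$ and $n+1$ entries $-1$, the first display is an equality and each bracket equals $pP(S_n=0)+(1-p)P(S_n=1)$. So the constant is optimal. Lemma~\ref{lem:lazy}(c) gives $\Theta(p)\le p+\theta+q/2\le\theta+2p$.
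\end{proof}

\subsection*{Proof of the Corollary}

\begin{proof}[Proof of Corollary~\ref{cor:gap}]
Here $\mu=\nu=0$, and Theorem~\ref{thm:ref} gives $(1-2p)b\le\eps(D^*)=\teps(D^*)\le(1-p)b$. Part (i) follows from Theorem~\ref{thm:any}, since for $p\le1/10$ the choice $r=1$ gives $\theta_p\le0.52\sqrt2<0.8\le1-2p$. In part (ii), the lower bounds come from Theorem~\ref{thm:had}. The upper bounds come from Theorem~\ref{thm:sym} with $\kappa=1$ and from part (i).
\end{proof}

\subsection*{Proofs of Theorems}

The next two lemmas hold for every integrable random vector $\alpha$, and so also for an empirical distribution. Fix $D\in\B$ and put $\beta=D^{-1}x$ and $M=D^TD$. For an index $k$ and a vector $w$ with $w_k=0$, define
\begin{gather*}
h_k(w)=\E|\ip{w,\beta}|\one(\beta_k=0),\qquad
g_k(w)=\sum_jw_j\big(\E\beta_j\sgn\beta_k-M_{jk}\E|\beta_j|\big),\\
N_k(w)=\Big(\sum_jw_j^2(1-M_{jk}^2)\Big)^{1/2}.
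\end{gather*}
The first lemma is the first order calculation of \citet{GS} and \citet{WWY}, with the constants that we need.

\begin{lemma}\label{lem:first}
In the following statements $w$ ranges over vectors with $w_k=0$.
\begin{enumerate}
\item[(a)] If $\sigma\ge0$ and $h_k(w)+g_k(w)\ge\sigma\|w\|_2$ for all $k$ and $w$, then $\eps(D)\ge\sigma$.
\item[(b)] For all $k$ and $w$, $\eps(D)N_k(w)\le h_k(w)+g_k(w)$ and $\eps(D)N_k(w)\le h_k(w)$.
\item[(c)] For all $k$ and $w\ne0$, $\teps(D)\le h_k(w)/\|D^{-T}w\|_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $D'=D(I-tW+o(t))$ lies in $\B$ as $t\downarrow0$. The unit norm constraints force $(MW)_{jj}=0$, that is, $W_{jj}=-\sum_{k\ne j}M_{jk}W_{kj}$. Let $w^{(k)}$ be the $k$-th row of $W$ with its $k$-th entry set to zero. We have $(D')^{-1}=(I+tW+o(t))D^{-1}$. Dominated convergence and the formula for $W_{jj}$ give
\begin{equation}\label{eq:deriv}
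\frac{L(D')-L(D)}t\to\sum_k\E\big[(W\beta)_k\sgn\beta_k+|(W\beta)_k|\one(\beta_k=0)\big]=\sum_k(h_k+g_k)(w^{(k)}).
\end{equation}
Moreover, $(DW)_j=\sum_{k\ne j}W_{kj}(D_k-M_{jk}D_j)$ and $\|D_k-M_{jk}D_j\|_2^2=1-M_{jk}^2$. Hence
\[
\|DW\|_F\le\sum_kN_k(w^{(k)})\le\sum_k\|w^{(k)}\|_2 .
\]

(a) Take a sequence $D'\to D$ attaining the lower limit and put $t=\|D'-D\|_F$. Along a subsequence it has the form above with $\|DW\|_F=1$. The limit in \eqref{eq:deriv} is then at least $\sigma$.

(b) Let $D'$ have columns $(D_j-tw_jD_k)/\|D_j-tw_jD_k\|_2$. For this curve $w^{(k)}=w$, the other $w^{(l)}$ vanish, and $\|DW\|_F=N_k(w)$. This gives the first inequality. Averaging it over $\pm w$ gives the second.

(c) Use the same curve, with the sign of $w$ chosen so that $g_k(w)\le0$. Then $L(D')-L(D)\le th_k(w)+o(t)$. Since $W_{kk}=0$, the $k$-th row of $(D')^{-1}-D^{-1}$ is $t\,w^TD^{-1}+o(t)$.
\end{proof}

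\begin{lemma}\label{lem:row}
If $D$ is spurious, then some row $a$ of $A=D^{-1}D^*$ has $m\ge2$ nonzero entries. Label the coordinates so that $|a_1|\ge\dots\ge|a_m|>0$. Then for each $2\le i\le m$,
\[
\teps(D)\le\sqrt{1+3\mu}\,\sqrt{\frac i{i-1}}\;\E|\alpha_i|\one(\ip{a,\alpha}=0).
\]
\end{lemma}

\begin{proof}
If every row of the invertible matrix $A$ had one nonzero entry, then $D^*=DA$ and the unit norm constraints would make $A$ a signed permutation. So such a row exists, say row $k$, and $\beta_k=\ip{a,\alpha}$.

Let $w$ be the $i$-th row of $A^{-1}$ with its $k$-th entry set to zero. Since $\alpha=A^{-1}\beta$, we have $\ip{w,\beta}=\alpha_i$ whenever $\beta_k=0$. So $h_k(w)=\E|\alpha_i|\one(\ip{a,\alpha}=0)$. Put
\[
y=e_i-\frac1{i-1}\sum_{j<i}\frac{a_i}{a_j}\,e_j .
\]
Then $\|y\|_1\le2$ and $1\le\|y\|_2^2\le i/(i-1)$. Therefore
\[
\|D^*y\|_2^2\le\|y\|_2^2+\mu\big(\|y\|_1^2-\|y\|_2^2\big)\le(1+3\mu)\frac{i}{i-1}.
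\]
Also $(Ay)_k=\ip{a,y}=0$, so $\ip{D^{-T}w,D^*y}=\ip{w,Ay}=y_i=1$. Thus $\|D^{-T}w\|_2\ge1/\|D^*y\|_2$, and Lemma~\ref{lem:first}(c) applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ref}]
At $D=D^*$ we have $\beta=\alpha$. If $w_k=0$, then $\xi_k$ is independent of $\ip{w,\alpha}$. Hence $h_k(w)\ge(1-p)\E|\ip{w,\alpha}|$ and $|\E\ip{w,\alpha}\sgn\alpha_k|\le p\,\E|\ip{w,\alpha}|$. By Cauchy--Schwarz, $|\sum_jw_jM^*_{jk}b_j|\le\nu(\sum_jw_j^2b_j^2)^{1/2}$. Proposition~\ref{prop:kh} and Lemma~\ref{lem:first}(a) give the lower bound.

For the upper bound, let $b_j=b_{\min}$, fix $k\ne j$ and take $w=\pm e_j$. Lemma~\ref{lem:first}(b) gives $\eps(D^*)\le\E|\alpha_j|\one(\alpha_k=0)$. This equals $(1-p)b_{\min}$ when $z_k\ne0$ almost surely, which is the case in which the upper bound is asserted and used. (If the coordinates of $z$ may vanish, the same inequality gives $b_{\min}$ in place of $(1-p)b_{\min}$. Corollary~\ref{cor:gap} needs the upper bound only under $BR(p)$.)
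\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iff}]
(i) In Lemma~\ref{lem:row}, condition on all coordinates except $\alpha_i$. The event $\ip{a,\alpha}=0$ prescribes the value of $\alpha_i$, and $\alpha_i$ has no point mass away from zero. So the bound in the lemma is zero.

(ii) Let $R$ be the symmetric orthogonal matrix with the block $2^{-1/2}\big(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\big)$ on each pair and $1$ on the rest of the diagonal. Put $c_j=\|D^*R_j\|_2$ and $\Gamma=\mathrm{diag}(c_j)$, so that $c_j^2\ge1-\nu\ge3/4$. The dictionary in question is $D=D^*R\,\Gamma^{-1}$, and $\beta=\Gamma R\alpha$.

The maps $(\alpha_i,\alpha_l)\mapsto\pm(\alpha_l,\alpha_i)$ on a pair and the sign changes of unpaired coordinates preserve the law of $\alpha$. So the law of $\beta$ is invariant under the sign change of any one coordinate. In particular, $\E\beta_j\sgn\beta_k=0$ for $j\ne k$.

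Fix $k$ and $w\ne0$ with $w_k=0$. Let $J$ be the block containing $k$, of size one or two, and let $w'=w_{J^c}$. The sum and the difference of two unit vectors are orthogonal, so $M_{jk}=0$ for $j\in J\setminus\{k\}$. For $j\notin J$ we have $M_{jk}=u_j/(c_jc_k)$, where $u=R(M^*-I)R_k$ has norm at most $\sqrt2\,\nu$. Since $\E|\beta_j|\le\sqrt2\,c_jb$,
\[
|g_k(w)|\le2\nu b\,\|w'\|_2/c_k\le0.58\,b\,\|w'\|_2 .
\]
Now restrict the expectation defining $h_k$ to the event $\xi_J=0$. Proposition~\ref{prop:kh} gives
\[
h_k(w)\ge(1-p)^2\,\E|\ip{R\Gamma w',\alpha}|\ge\frac{36}{49}\cdot\frac{\sqrt3}2\,b\,\|w'\|_2\ge0.63\,b\,\|w'\|_2 .
\]
So $h_k(w)+g_k(w)>0$ if $w'\ne0$.

If $w'=0$, then $J=\{k,l\}$ is a pair, $g_k(w)=0$ and $h_k(w)=|w_l|\,\E|\beta_l|\one(\beta_k=0)$. Let $t\ne0$ be a point mass of $z_1$. The pair $(\alpha_k,\alpha_l)$ takes each of the values $(t,t)$ and $(t,-t)$ with positive probability. For one of them $\beta_k=0\ne\beta_l$, so $h_k(w)>0$.

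By compactness of the unit sphere, Lemma~\ref{lem:first}(a) applies with some $\sigma>0$. The supports of the rows of $D^{-1}D^*$ determine the family of pairs, and there are at least $\lfloor K/2\rfloor!$ nonempty families.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:had}]
Here $\beta=A\alpha$, the matrix $A$ is orthogonal and $M=I$. Fix $k$ and let $J$ be the support of $A[k,]$. Changing the signs of columns of $A$ does not affect the law of $\beta$, so we may assume that $A[k,]$ is constant on $J$. By exchangeability and independence, the vector $\E[\alpha\sgn\beta_k]$ is constant on $J$ and zero elsewhere. It is therefore orthogonal to the other rows of $A$, and $g_k=0$.

Let $w$ be a unit vector with $w_k=0$ and put $v=A^Tw$. Then $\|v\|_2=1$, $\sum_{j\in J}v_j=0$ and
\[
h:=h_k(w)=\E|\ip{v,\alpha}|\one_Z,\qquad Z=\Big\{\sum_{j\in J}\alpha_j=0\Big\}.
\]
By Lemma~\ref{lem:first}(a), it suffices to show $h\ge p(\varphi(mp)-O(\sqrt p))$. If $|J|=1$, then $h\ge(1-p)p$ by Proposition~\ref{prop:kh}. So let $|J|=m$. We may also assume $h\le p$.

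Put $t=P(S_{m-1,p}=1)$. By Lemma~\ref{lem:lazy}(c), $t=\varphi(mp)+O(p)$, which is bounded away from zero. By Lemma~\ref{lem:lazy}(a), $P(Z)=(1-p)P(S_{m-1,p}=0)+pt\ge t$. Let $r=\lceil p^{-1/2}\rceil$ and let $F$ index $r$ entries of $v$ that are largest in absolute value.

\emph{Step 1: the large entries.} For $i\in F$, let $E_i$ be the event that $Z$ occurs and $\alpha_i$ is the only nonzero coordinate in $F$. These events are disjoint. The probability $P(Z,\alpha_i\ne0)$ equals $pt$ if $i\in J$ and $pP(Z)$ otherwise. A union bound gives $P(E_i)\ge p(t-rp)$.

Condition on $E_i$ and on $\alpha_i$. The coordinates in $J\setminus F$ are exchangeable with sum $-\alpha_i\one(i\in J)$, and those outside $J\cup F$ have mean zero. Let $\bar v$ be the average of $v$ over $J\setminus F$. Then
\[
\E\big[\alpha_i\ip{v,\alpha}\,\big|\,E_i\big]=v_i-\bar v\,\one(i\in J).
\]
Since $v$ sums to zero on $J$, we have $|\bar v|\le\|v_F\|_1/(m-r)$. As $|\alpha_i|=1$ on $E_i$,
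\begin{equation}\label{eq:head}
h\ge p(t-rp)\Big(1-\frac r{m-r}\Big)\|v_F\|_1\ge p\big(\varphi(mp)-O(\sqrt p)\big)\|v_F\|_1 .
\end{equation}
If $\|v_F\|_1\ge1$ we are done. Otherwise $|v_j|\le1/r\le\sqrt p$ for all $j\notin F$, which we now assume.

\emph{Step 2: the small entries inside the block.} Average out the coordinates outside $J$ by Jensen's inequality. Then keep only the outcomes in which $\alpha_J$ has one entry $1$, one entry $-1$ and no other nonzero entry. This gives
\[
h\ge\frac{p^2}4(1-p)^{m-2}\sum_{i,j\in J}|v_i-v_j|\ge\frac{mp^2}4(1-p)^m\|v_J\|_1\ge\frac p{64}\|v_J\|_1 .
\]
We used $\sum_{j\in J}(v_i-v_j)=mv_i$ and $(1-p)^{2/p}\ge1/16$. Hence $\|v_J\|_1\le64$ and $\|v_{J\setminus F}\|_2^2\le64\sqrt p$.

\emph{Step 3: the small entries outside the block.} Let $u=v_{(J\cup F)^c}$ and $Y=\ip{u,\alpha}$. The variable $Y$ is symmetric and independent of $\alpha_{J\cup F}$, so $h\ge P(Z)\E|Y|\ge t\,\E|Y|$. We have $\E Y^2=p\|u\|_2^2$ and
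\[
\E Y^4\le p\|u\|_\infty^2\|u\|_2^2+3p^2\|u\|_2^4\le4p^2\|u\|_2^2 .
\]
By \eqref{eq:holder}, $\E|Y|\ge\sqrt p\,\|u\|_2^2/2$. Hence $\|u\|_2^2\le2\sqrt p/t$.

Steps 2 and 3 give $\|v_F\|_1\ge\|v_F\|_2^2\ge1-O(\sqrt p)$. With \eqref{eq:head}, this proves the first claim.

\emph{Step 4: the choice of $m$.} For every odd prime $q$ there is a Hadamard matrix of order $2(q+1)$ \citep{Paley}. For all large $y$ there is a prime in $[y-y^{0.525},y]$ \citep{BHP}. Taking $y=\lambda_*/(2p)$ gives an order $m$ with $mp=\lambda_*+O(p^{0.475})$, which lies in $[1,2]$ for small $p$. Since $\varphi'(\lambda_*)=0$, we get $\varphi(mp)=\theta-O(p^{0.95})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:any}]
Take $a$ and $m$ from Lemma~\ref{lem:row}, put $Z=\{\ip{a,\alpha}=0\}$ and fix $r\ge1$. It suffices to find $2\le i\le m$ with
\begin{equation}\label{eq:goodi}
\sqrt{i/(i-1)}\;\E|\alpha_i|\one_Z\le\sqrt{1+1/r}\,\big(\theta+(r+2)p\big)\,b_i .
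\end{equation}

Suppose $m\le r$ and take $i=m$. If $Z$ occurs and $\alpha_m\ne0$, then $\xi_j=1$ for some $j<m$. The latter event is independent of $\alpha_m$, so $\E|\alpha_m|\one_Z\le(m-1)p\,b_m$. The left side of \eqref{eq:goodi} is then at most $rp\,b_m$.

Suppose $m>r$. Let $Z'=\{\sum_{j>r}a_j\alpha_j=0\}$, and let $G$ be the event that $\xi_j=1$ for some $j\le r$. Then $\one_Z\le\one_{Z'}+\one_G$. The event $G$ has probability at most $rp$ and is independent of $(\alpha_j)_{j>r}$. Condition on $z$, apply Proposition~\ref{prop:cancel} to $c=(a_jz_j)_{j>r}$, and average over $z$:
\[
\sum_{j=r+1}^m|a_j|\,\E|\alpha_j|\one_Z\le(\theta+2p+rp)\sum_{j=r+1}^m|a_j|\,b_j .
\]
So some $i\in\{r+1,\dots,m\}$ has $\E|\alpha_i|\one_Z\le(\theta+(r+2)p)b_i$. This gives \eqref{eq:goodi}.

Finally, $\sqrt{1+1/r}\le1+1/(2r)$ shows that $\theta_p\le\theta+\theta/(2r)+rp+3.5p$. The choice $r=\lceil\sqrt{\theta/(2p)}\rceil$ gives $\theta_p\le\theta+\sqrt{2\theta p}+4.5p$.
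\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sym}]
Left multiplication by $D^{*T}$ is an isometry of $\B$, so we may assume $D^*=I$. Let $D$ be spurious. Put
\[
A=D^{-1},\qquad\sigma=\eps(D),\qquad\Lambda_k=\E|\beta_k|,\qquad V=\kappa b/\sqrt p,\qquad\eta=30\kappa\sqrt p .
\]
We may assume $\sigma>b/5$, since otherwise there is nothing to prove. As $\kappa\ge1$, we have $p<1/7$. Proposition~\ref{prop:kh} and $A[k,]D_k=1$ give
\begin{equation}\label{eq:Lam}
\Lambda_k\ge b\,\|A[k,]\|_2\ge b .
\end{equation}

\emph{Step 1: the choice of a coordinate.} Call $i$ \emph{matched} if, for some $k$, both $D_k=\pm e_i$ and $D[i,]=\pm e_k^T$. Delete all such rows $i$ and columns $k$. Because $D$ is spurious, a nonempty square matrix with unit columns remains. Hence there is an unmatched $i$ with $s:=\|D[i,]\|_2\ge1$. Fix this $i$ and put
\[
\mathcal K=\{k:A_{ki}\ne0\},\qquad
\ell_k=\sum_jD_{ij}^2M_{jk}^2,\qquad
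\Delta=\Big(\sum_jD_{ij}^2(1-D_{ij}^2)\Big)^{1/2},
\]
and $H_k=\E|\alpha_i|\one(\beta_k=0)$. Let $w$ be $D[i,]$ with its $k$-th entry set to zero. Then $h_k(w)=H_k$ and $N_k(w)^2=s^2-\ell_k$. By Lemma~\ref{lem:first}(b),
\begin{equation}\label{eq:single}
\sigma\sqrt{s^2-\ell_k}\le H_k .
\end{equation}

For $k\in\mathcal K$, condition on $(|z_j|)_j$ and on $\alpha_i\ne0$. The event $\beta_k=0$ then asks a sum of the kind in Lemma~\ref{lem:lazy}, with $q=p$, to take a given nonzero value. So $H_k\le(\theta+p/2)b$. If some $k\in\mathcal K$ has $\ell_k<\eta s^2$, the theorem follows from \eqref{eq:single}. We assume from now on that
\begin{equation}\label{eq:contra}
\ell_k\ge\eta s^2\quad\text{for all }k\in\mathcal K,
\end{equation}
and we show that $i$ is matched, which is a contradiction.

\emph{Step 2: an optimality condition.} For any $k$, let $w$ be $D^TD_k$ with its $k$-th entry set to zero. Then $\ip{D_k,\alpha}=\ip{w,\beta}+\beta_k$, so
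\[
g_k(w)=\E\ip{D_k,\alpha}\sgn\beta_k-\sum_j\Lambda_jM_{jk}^2,\qquad h_k(w)=\E|\ip{D_k,\alpha}|\one(\beta_k=0).
\]
Lemma~\ref{lem:first}(b) gives $h_k(w)+g_k(w)\ge0$. The coordinates of $\alpha$ are uncorrelated and $\E\alpha_j^2\le V^2$. Therefore
\begin{equation}\label{eq:stat}
\sum_j\Lambda_jM_{jk}^2\le\E|\ip{D_k,\alpha}|\le b+V\sqrt{1-D_{ik}^2}.
\end{equation}
Multiply by $D_{ik}^2$, sum over $k$ and use Cauchy--Schwarz. This gives $\sum_j\Lambda_j\ell_j\le s^2b+Vs\Delta$. By \eqref{eq:contra} and $s\ge1$,
\begin{equation}\label{eq:sumLam}
\sum_{k\in\mathcal K}\Lambda_k\le(b+V\Delta)/\eta .
\end{equation}

\emph{Step 3: $\Delta$ is small.} Let $X=\beta_k-A_{ki}\alpha_i$, which is independent of $\xi_i$. When $\beta_k=0$ we have $|A_{ki}\alpha_i|=\xi_i|X|$. Sign symmetry gives $\E|X|\le\Lambda_k$. Hence
\begin{equation}\label{eq:markov}
|A_{ki}|H_k\le p\Lambda_k .
\end{equation}
Let $P^{(k)}$ be the matrix whose $j$-th column is $D_{ij}(D_k-M_{jk}D_j)$. Its Frobenius norm is $\sqrt{s^2-\ell_k}$. Since $\sum_kA_{ki}D_k=e_i$, the matrix $\sum_kA_{ki}P^{(k)}$ has columns $D_{ij}(e_i-D_{ij}D_j)$, so its Frobenius norm is $\Delta$. The triangle inequality, \eqref{eq:single}, \eqref{eq:markov} and \eqref{eq:sumLam} now give
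\[
\frac b5\,\Delta\le\sigma\Delta\le\sum_{k\in\mathcal K}|A_{ki}|H_k\le\frac{p\,(b+V\Delta)}\eta=\frac b{30}\Big(\frac bV+\Delta\Big).
\]
Thus $V\Delta\le b/5$. In particular $\Delta\le\sqrt p/5<\sqrt\eta/3$.

\emph{Step 4: $i$ is matched.} We have $|M_{jk}|\le|D_{ik}|+(1-D_{ij}^2)^{1/2}$, so $\sqrt{\ell_k}\le s|D_{ik}|+\Delta$. For $k\in\mathcal K$, \eqref{eq:contra} then gives $|D_{ik}|\ge\sqrt\eta-\Delta>2\Delta$. Together with $D_{ik}^2(1-D_{ik}^2)\le\Delta^2$, this implies
\[
D_{ik}^2\ge3/4\qquad\text{and}\qquad\sqrt{1-D_{ik}^2}\le2\Delta/\sqrt3 .
\]
If $\mathcal K$ contained two indices $k\ne l$, then $|M_{kl}|\ge\frac34-\frac14=\frac12$. By \eqref{eq:Lam} and \eqref{eq:stat} we would get $\frac54b\le b+\frac2{5\sqrt3}b$, which is false.

So $\mathcal K=\{k\}$ and $e_i=A_{ki}D_k$. It follows that $D_k=\pm e_i$ and $|A_{ki}|=1$. Now \eqref{eq:stat} gives $\Lambda_k\le b$, and \eqref{eq:Lam} forces $A[k,]=\pm e_i^T$. From $AD=I$ we get $D[i,]=\pm e_k^T$. Thus $i$ is matched.
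\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Write $\E_n$ for the empirical mean. We use symmetrization, the contraction inequality, the bounded differences inequality, and the bound $O(\sqrt{d/n})$ on the Rademacher complexity of a class of sets of VC dimension $d$ \citep[Chapters 2, 4 and 5]{W}.

(i) A set shattered by hyperplanes through the origin is linearly independent, so this class has VC dimension at most $K$. For fixed $i$, symmetrization and contraction give
\[
\E\sup_{a\ne0}\big|(\E_n-\E)\,|\alpha_i|\one(\ip{a,\alpha}=0)\big|=O\big(B\sqrt{K/n}\big).
\]
Changing one sample changes the supremum by at most $B/n$. So with probability at least $1-\gamma$, it is at most $\delta_n/\sqrt2$ for every $i$. For a spurious $D$, apply Lemma~\ref{lem:row} to the empirical distribution, with $\mu=0$ and with the index $i$ from \eqref{eq:goodi} for the optimal $r$. Since $\sqrt{i/(i-1)}\le\sqrt2$, the claim follows.

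(ii) Here $M=I$ and $\|\beta\|_2\le B\sqrt K$. We can write $(h_k+g_k)(w)=\E\psi(\ip{w,\beta})$, where the random function $\psi(u)=|u|\one(\beta_k=0)+u\sgn\beta_k$ is $1$-Lipschitz and vanishes at $0$. Symmetrization and contraction give
\[
\E\sup_{\|w\|_2\le1}\big|(\E_n-\E)\psi(\ip{w,\beta})\big|=O\big(B\sqrt{K/n}\big).
\]
Changing one sample changes the supremum by at most $2B\sqrt K/n$. So with probability at least $1-\gamma$, it is at most $\delta_n$ for every $k$. Lemma~\ref{lem:first}(b) gives $(h_k+g_k)(w)\ge\eps(D)\|w\|_2$. Lemma~\ref{lem:first}(a), applied to the empirical distribution with $\sigma=\eps(D)-\delta_n$, completes the proof.
\end{proof}

\end{document}
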